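\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\done}{\hfill$\square$}

\title{\bf The Exact Breakdown Points of\\ Robust Multi-Model Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Multi-Model Subset Selection (RMSS) fits $G$ regression models, each with at most $t$ predictors and $h$ of the $n$ observations, and lets at most $u$ models share a predictor. Its breakdown point is known to be $(n-h+1)/n$ when the trimming is mild, a value in which diversity plays no role. We determine how many outliers are needed to break any given number $r$ of the models, at every trimming level. Suppose that an outlier may have its response and $c$ of its predictor values altered. For almost every sample with at least $Gt$ predictors, the number without an intercept is exactly
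\[
1+\min\left\{n-h,\ \left\lfloor (h-t)\max\left(1,\frac{\lceil r/u\rceil}{c+1}\right)\right\rfloor\right\}.
\]
We also give the formula with an intercept. Diversity thus offers no protection against unrestricted outliers, but it does protect against outliers that affect few cells. Averaging the models loses this gain. Their median keeps it, and can reach the highest breakdown point of any translation equivariant predictor even when $t$ is proportional to $n$. For Gaussian designs we bound the size of the slopes explicitly. All proofs are in the appendices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Datasets with more variables than observations often contain faulty records. In some records every entry is unreliable. In others only the response is wrong, perhaps with a few of the predictors. A regression method for such data has to select variables and resist both kinds of error.

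Robust Best Subset Selection (RBSS) addresses the two tasks with a single model, by minimizing a trimmed sum of squares under an $\ell_0$ constraint \citep{thompson,insolia}. \citet{ccf} extended it to an ensemble method, Robust Multi-Model Subset Selection (RMSS), in which a diversity constraint limits how many models may use each predictor. Their main theorem gives the finite-sample breakdown point (FSBP) of the individual models as $(n-h+1)/n$. For models with $t$ predictors in high dimensions, its proof requires the number $h$ of retained observations to be at least about $n/2+t$. The theorem does not cover heavier trimming, an intercept, or the aggregated fit. Its authors also suggest, without proof, that the multi-model structure may help when only some cells are contaminated.

In this article, we find the exact FSBP of the $r$th largest RMSS model for every $r$, every trimming level and every number $c$ of contaminated predictor cells per outlier. When $c$ is unrestricted, we recover the earlier value under weaker conditions on the design, complete it to all $h$, and show that the best choice of $h$ is optimal in a large class of criteria. When $c$ is small, the models break at different contamination levels, and the diversity constraint determines these levels. For example, take $n=50$ and ten disjoint models with $25$ predictors each. The earlier proof then applies only to $h=n$, where one outlier causes breakdown. We show that, with suitable trimming, it takes $13$ arbitrary outliers to break any model and at least $21$ response outliers to break the median prediction.

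Section~\ref{sec:lit} reviews related results, and Section~\ref{sec:rmss} defines the estimator. The breakdown theorems are stated in Section~\ref{sec:bp}. Section~\ref{sec:comp} carries the guarantees over to ensembles computed by heuristics, and Section~\ref{sec:sum} lists open questions.

\section{Literature Review}\label{sec:lit}

The sample is $Z=(X,y)$, where $X\in\R^{n\times p}$ has rows $x_i^T$ and $y\in\R^n$. A \emph{cell} is an entry of $X$ or of $y$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_0$ for the number of nonzero entries.

\subsection{Single-Model Methods}

The FSBP is due to \citet{dh}, and its value for least trimmed squares (LTS) is classical \citep{r84,rl}. The $d$-fullness technique gives lower bounds for general trimmed criteria \citep{vn,mn}. In regression these bounds depend on the largest number of design points in a hyperplane \citep{muller}. Breakdown under contamination of the response alone is also well studied \citep[e.g.,][]{mm}.

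Among sparse estimators, \citet{alfons} obtained the value $(n-h+1)/n$ for LTS with a lasso penalty. \citet{thompson} obtained it for the optimal objective value of RBSS, and \citet{insolia} state it for a mixed-integer formulation with additional norm constraints. For contamination measured by the number of altered cells in each column, \citet{rr24} give upper bounds for equivariant estimators, and \citet{rr26} derive the breakdown value of a cellwise version of LTS. All of these results concern one fitted model.

\subsection{Ensemble Methods}

Breakdown has been studied for ensembles that split or resample the observations \citep{aaron,werner}. \citet{fscre} propose a cellwise robust ensemble on disjoint sets of predictors, and analyze its computing cost and transformation properties.

The closest result to ours is Theorem~1 of \citet{ccf}. It assumes that there is no intercept, that $2t\le n$, and that any $k$ columns of $X$ have their rows in general position for $t\le k\le\min\{2t,p\}$. It concludes that RBSS and the RMSS models have FSBP $(n-h+1)/n$ if $h\ge\lfloor(n+k+1)/2\rfloor$. In its proof, $k$ is the size of the union of two supports, so we read this condition with $k=\min\{2t,p\}$.

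One of our formulas has a counterpart in coding theory. A code of rate $R$ cannot be decoded with lists of size $L$ beyond an error fraction of about $\frac{L}{L+1}(1-R)$ \citep{st}, and generic Reed--Solomon codes attain this bound \citep{bgm}. The same expression appears in Corollary~\ref{cor:median}, and our count of constraints against parameters is in the same spirit. We do not use those results. Here the supports depend on the data, the design may be altered, and the fits are inexact.

\section{Robust Multi-Model Subset Selection}\label{sec:rmss}

We treat models with and without an intercept together, using the following notation.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Model & Regressor & Parameters per model\\
\midrule
Without intercept & $\theta=\beta$ & $w_i=x_i$ & $d=t$\\
With intercept & $\theta=(\mu,\beta^T)^T$ & $w_i=(1,x_i^T)^T$ & $d=t+1$\\
\bottomrule
\end{tabular}
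\end{center}
In the first case we put $\mu=0$. The \emph{support} of a model is the support of its slope $\beta\in\R^p$, and the model is \emph{$t$-sparse} if $\norm{\beta}_0\le t$. Throughout, $1\le t\le p$, $d<h\le n$ and $1\le u\le G$. The trimmed loss is
\[
Q_h(\theta;Z)=\min_{|I|=h}\ \sum_{i\in I}(y_i-w_i^T\theta)^2 ,
\]
and a set $I$ that attains the minimum is a \emph{best subset} for $\theta$. RMSS solves
\begin{equation}\label{eq:rmss}
\min_{\theta^1,\dots,\theta^G}\ \sum_{g=1}^G Q_h(\theta^g;Z)
\quad\text{subject to}\quad
\begin{cases}
\norm{\beta^g}_0\le t, & 1\le g\le G,\\
|\{g:\beta^g_j\ne0\}|\le u, & 1\le j\le p.
\end{cases}
\end{equation}
RBSS is the case $G=1$. A family of any number of models is \emph{feasible} if it satisfies these two constraints.

Problem \eqref{eq:rmss} is a finite collection of least squares problems, so it has a minimizer $(\hat\theta^1,\dots,\hat\theta^G)$. Unless stated otherwise, ties may be broken by any rule. We order the models so that $\norm{\hat\theta^{(1)}}\ge\dots\ge\norm{\hat\theta^{(G)}}$. Thus $\hat\theta^{(r)}$ breaks down exactly when $r$ models can be made arbitrarily large at the same time. We consider two aggregates,
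\[
\bar\theta=\frac1G\sum_{g=1}^G\hat\theta^g,
\qquad
\hat f(x)=\operatorname*{median}_{1\le g\le G}\,\bigl(\hat\mu^g+x^T\hat\beta^g\bigr).
\]
The average is the one used by \citet{ccf}. The norm of a prediction function $f$ is taken to be $\sup_{\norm{x}\le1}|f(x)|$.

Let $\kappa$ be the largest number of rows with $w_i^T\theta=0$, over all nonzero $t$-sparse $\theta$. We always have $\kappa\ge d-1$. Some statements use the following conditions.
\begin{enumerate}
\item[(GP)] \emph{General position:} $\kappa=d-1$. Equivalently, on any set of $t$ predictors, any $d$ rows are interpolated by exactly one model, whatever their responses.
\item[(NF)] \emph{No exact fit:} $Q_h(\theta;Z)>0$ for every $t$-sparse $\theta$.
\end{enumerate}
Condition (GP) holds for Lebesgue almost every $X$. Since $h>d$, condition (NF) holds for every $X$ and almost every $y$.

\section{Finite-Sample Breakdown Point}\label{sec:bp}

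\begin{definition}
(Breakdown Point with $c$ Predictor Cells per Outlier) For $0\le c\le p$, let $\mathcal Z_{m,c}$ be the set of samples obtained from $Z$ by choosing at most $m$ rows and, in each of them, replacing the response and at most $c$ predictor cells by arbitrary values. The chosen predictors may vary from row to row. The FSBP of an estimator $T$ is
\[
\varepsilon^*_c(T;Z)=\frac1n\min\Bigl\{m:\ \sup_{\tilde Z\in\mathcal Z_{m,c}}\norm{T(\tilde Z)}=\infty\Bigr\},
\]
with $\min\emptyset=\infty$.
\end{definition}
The usual casewise FSBP is $\varepsilon^*=\varepsilon^*_p$, while $c=0$ corresponds to response outliers.

\subsection{Individual Models and Their Average}

For $1\le r\le G$ and $0\le c\le p$, put
\[
\rho=\Bigl\lceil\frac ru\Bigr\rceil,\qquad \omega=\max\Bigl\{1,\frac{\rho}{c+1}\Bigr\},
\]
and
\begin{equation}\label{eq:mstar}
m^*(r,c,h)=
\begin{cases}
1+\min\{n-h,\ \lfloor\omega(h-d)\rfloor\} & \text{without intercept},\\
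1+\min\{n-h,\ \lfloor\omega(h-d)\rfloor,\ h-1\} & \text{with intercept}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
(FSBP of Every RMSS Model) For Lebesgue almost every $X$, the following statements hold for all $y$, $r$ and $c$.
\begin{enumerate}
\item[(I)] $\varepsilon^*_c(\hat\theta^{(r)};Z)\ge m^*(r,c,h)/n$.
\item[(II)] If $p\ge Gt$ and (NF) holds, then
\[
\varepsilon^*_c\bigl(\hat\theta^{(r)};Z\bigr)=\frac{m^*(r,c,h)}{n}.
\]
\item[(III)] If $p\ge Gt$ and (NF) holds, then
\[
\varepsilon^*_c(\bar\theta;Z)=\frac{\min\{n-h+1,\ h-d+1\}}{n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices B and C. The new term in \eqref{eq:mstar} can be understood by counting. The diversity constraint forces any $r$ nonzero slopes to include $\rho$ linearly independent ones. To diverge at bounded cost, these $\rho$ models must satisfy $\rho h$ equations in the limit. Up to a common scale they have $\rho d-1$ parameters, and each altered cell supplies one more. Hence at least $\rho(h-d)+1$ cells must be altered, and an outlier provides at most $c+1$ of them. The main difficulty in making this count rigorous is that the models and the altered cells may diverge at unrelated rates. For the upper bound, we must also force the global minimizer to follow the outliers.

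Part (I) needs more than (GP). Take $t=u=1$, no intercept, and $p\ge G$ identical columns without zero entries. Then (GP) holds, but under (NF) all $G$ models break when $h$ responses are replaced by $\lambda x_{i1}$ and $\lambda\to\infty$.

\subsection{Casewise Contamination}

For $c=p$, explicit conditions on the design are enough, and fewer predictors are needed.

\begin{theorem}\label{thm:case}
(Casewise FSBP) Let $T$ be any of the estimators $\hat\theta^g$, $\hat\theta^{(r)}$ and $\bar\theta$.
\begin{enumerate}
\item[(I)] For every sample, if $G\le pu$ and $2h\ge n+\kappa+1$, then $\varepsilon^*(T;Z)=(n-h+1)/n$.
\item[(II)] If $Gt\le pu$ and (GP) and (NF) hold, then
\[
\varepsilon^*(T;Z)=\frac{\min\{n-h+1,\ h-d+1\}}{n}.
\]
This expression has maximum $(\lfloor(n-d)/2\rfloor+1)/n$, attained at $h=\lceil(n+d)/2\rceil$.
\item[(III)] Suppose that there is no intercept, $p\ge Gt$ and (GP) holds. Replace $Q_h$ in \eqref{eq:rmss} by any symmetric function of the $n$ absolute residuals that is nondecreasing in each of them. For every $M>0$, one can replace $\lfloor(n-t)/2\rfloor+1$ rows so that the new problem, if it has a minimizer, has one in which all $G$ models have norm greater than $M$.
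\end{enumerate}
\end{theorem}

The proof is in Appendix D. Under (GP) and without an intercept, the condition on $h$ in part (I) is $h\ge(n+t)/2$. So $t$ replaces $2t$ both in the trimming condition and in the general position condition of \citet{ccf}, and the restriction $2t\le n$ disappears. The condition $G\le pu$ only says that every model can be given a predictor.

Part (II) shows that this range of $h$ is sharp. For instance, the simulation grid of \citet{ccf} includes $n=50$, $t=25$ and $h=35$. At these values $11$ outliers suffice to break every model, although $n-h+1=16$. By part (III), no other monotone symmetric criterion guarantees a higher casewise FSBP for all of its minimizers. The lower bounds in Theorem~\ref{thm:case} come from the $d$-fullness argument of \citet{vn} and \citet{mn}, applied to one model at a time. We claim no novelty for that step.

\subsection{Median Aggregation}

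By Theorem~\ref{thm:main}-(III), the average breaks with the first model. The median survives until half of the models break. A prediction rule is \emph{translation equivariant} if adding a constant to all responses adds that constant to all predictions. With an intercept, ties in \eqref{eq:rmss} can be broken so that $\hat f$ has this property: subtract $y_1$ from all responses, solve, and add $y_1$ to the intercepts.

\begin{corollary}\label{cor:median}
(Best Trimming and the Median) Let $X$ be as in Theorem~\ref{thm:main} and let $y$ be arbitrary.
\begin{enumerate}
\item[(I)] Without an intercept, $\displaystyle\max_h m^*(r,c,h)=1+\Bigl\lfloor\frac{\omega}{\omega+1}(n-t)\Bigr\rfloor$.
\item[(II)] $\varepsilon^*_c(\hat f;Z)\ge m^*(\lceil G/2\rceil,c,h)/n$.
\item[(III)] With an intercept, let $h=\lfloor n/2\rfloor+1$, let $\omega$ correspond to $r=\lceil G/2\rceil$, and break ties equivariantly. If $\omega(\lfloor n/2\rfloor-t)\ge\lceil n/2\rceil-1$, then $\varepsilon_c^*(\hat f;Z)=\lceil n/2\rceil/n$. No translation equivariant prediction rule has a larger value.
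\end{enumerate}
\end{corollary}

The proof is in Appendix E, and Table~\ref{tab:values} gives some values. To illustrate part (III), take $n=50$, $t=20$, $G=10$, $u=1$ and $c=0$. The median attains the equivariant maximum $25/50$, whereas the average attains at most $15/50$ for any $h$.

\begin{table}[ht]
\centering
\caption{Number of outliers needed for breakdown when $n=50$, $p=500$, $G=10$, $u=1$ and there is no intercept. Each entry uses the best $h$ covered by the result. The last two rows are also lower bounds for the median.}\label{tab:values}
\medskip
\begin{tabular}{llccc}
\toprule
Result & Setting & $t=15$ & $t=20$ & $t=25$\\
\midrule
\citet{ccf} & casewise & 11 & 6 & 1\\
Theorem~\ref{thm:case} & casewise & 18 & 16 & 13\\
Theorem~\ref{thm:main} & $r=5$, $c=1$ & 26 & 22 & 18\\
Theorem~\ref{thm:main} & $r=5$, $c=0$ & 30 & 26 & 21\\
\bottomrule
\end{tabular}
\end{table}

Values above $n/2$ are possible because RMSS without an intercept is neither regression nor translation equivariant. They guarantee boundedness and say nothing about accuracy. In particular, the median also outvotes a true signal that only a few models can express. It is therefore suited to data that admit many good models.

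\subsection{An Explicit Bound}

A finite supremum may still grow quickly with $n$ and $p$. The next theorem controls it for Gaussian designs, in terms of the total number of altered cells.

\begin{theorem}\label{thm:bound}
(Size of the Slopes) Fix $r$ and integers $0\le N_X\le N\le\rho(h-d)$, and let $k=\rho d$. Let the $x_i$ be independent $\mathcal N(0,\Sigma)$ vectors. Assume that $\Sigma_{jj}\le1$ for all $j$, and that $v^T\Sigma v\ge a^2\norm v^2$ whenever $\norm v_0\le\rho t$, where $0<a\le1$.

With probability at least $1-2e^{-n}$, the following holds simultaneously for all $y$ and all samples $\tilde Z$ that differ from $Z$ in at most $N$ cells, of which at most $N_X$ are predictor cells and at most $n-h$ are responses. Fewer than $r$ of the RMSS models satisfy
\[
\norm{\hat\beta^g(\tilde Z)}>2r^{3/2}\,\frac{\norm y}{\sqrt n}\,
\exp\left\{\frac{\rho n\log(100/a)+6k\log(5npk)+N_X\log k}{\rho(h-d)+1-N}\right\}.
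\]
\end{theorem}

The proof is in Appendix B, and the constants have not been optimized. Consider response outliers with $G$ and $a$ fixed, $d\log(np)=O(n)$, and $N\le\rho(h-d)-\delta n$ for a fixed $\delta>0$. The bound is then the root mean square of the clean responses times a factor that stays bounded as $n$ and $p$ grow.

\section{Computed Ensembles}\label{sec:comp}

In practice, \eqref{eq:rmss} is solved by a local search and $h$ is chosen by cross-validation. Our lower bounds use optimality only to compare each model with the zero model, and this comparison can be made after the fit.

\begin{corollary}\label{cor:screen}
(FSBP after Screening) Fix $K\ge1$ and a nonempty set $\mathcal H\subseteq\{d+1,\dots,n\}$. Take any procedure that returns $G$ feasible models from the observed sample $\tilde Z$. Replace by zero every model $\theta$ such that $Q_h(\theta;\tilde Z)>K^2Q_h(0;\tilde Z)$ for some $h\in\mathcal H$. For $X$ as in Theorem~\ref{thm:main} and all $y$, $r$ and $c$, the $r$th largest of the resulting models has
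\[
\varepsilon_c^*\ \ge\ \frac1n\max_{h\in\mathcal H}m^*(r,c,h).
\]
\end{corollary}

The screening costs one sort of the residuals per model. If $t$ and $u$ are also tuned, the corollary applies with their largest allowed values. When $\mathcal H=\{h\}$, an exact solution of \eqref{eq:rmss} is left unchanged.

\section{Summary and Future Works}\label{sec:sum}

We have determined the FSBP of each ordered RMSS model and of the model average, for all trimming levels and for contamination ranging from response outliers to arbitrary rows. Under arbitrary rows all models break together. When outliers affect few cells, breaking more models requires more outliers, at a rate set by the diversity constraint.

Three questions remain open. The equalities in Theorem~\ref{thm:main} assume $p\ge Gt$, and for smaller $p$ and general $c$ we have only the lower bound. For the median, we prove equality only in the setting of Corollary~\ref{cor:median}-(III). Finally, we do not know an efficient way to check that a given design lies outside the null set excluded in Theorem~\ref{thm:main}.

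\section*{Appendix A: Preliminary Lemmas}

In all appendices, $Z=(X,y)$ is the clean sample and a tilde marks contaminated quantities.

\begin{lemma}\label{lem:zero}
If at most $n-h$ responses are altered, then every RMSS model fitted to $\tilde Z$ satisfies $Q_h(\hat\theta^g;\tilde Z)\le Q_h(0;\tilde Z)\le\norm y^2$.
\end{lemma}

\paragraph{Proof.} Replacing one model by zero preserves feasibility, which gives the first inequality. For the second, use $h$ rows with unaltered responses. \done

\begin{lemma}\label{lem:one}
Suppose that $\kappa<n$. There is a finite constant $C_X$, depending only on $X$ and $t$, with the following property. If the squared residuals of a $t$-sparse model $\theta$ on some $\kappa+1$ rows of $Z$ sum to at most $K^2\norm y^2$, then $\norm\theta\le C_X(K+1)\norm y$. In particular, this bound holds if at most $h-\kappa-1$ rows are altered and $Q_h(\theta;\tilde Z)\le K^2\norm y^2$.
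\end{lemma}

\paragraph{Proof.} For $|I|=\kappa+1$, the function $v\mapsto\{\sum_{i\in I}(w_i^Tv)^2\}^{1/2}$ is continuous and positive on the compact set of $t$-sparse unit vectors. Let $1/C_X$ be its minimum over this set and over $I$. On the given rows, the triangle inequality yields $\norm\theta/C_X\le(K+1)\norm y$. For the last claim, a best subset contains at least $\kappa+1$ unaltered rows. \done

\medskip
The next lemma is where diversity enters. It uses the standard device of choosing a subfamily of maximal volume.

\begin{lemma}\label{lem:div}
Let $v_1,\dots,v_r\in\R^p$ be unit vectors such that each coordinate is nonzero in at most $u$ of them, and let $\rho=\lceil r/u\rceil$. After relabeling,
\[
\Bigl\lVert\sum_{g=1}^\rho\alpha_gv_g\Bigr\rVert^2\ge\frac{\norm\alpha^2}{\rho r}\qquad\text{for all }\alpha\in\R^\rho .
\]
\end{lemma}

\paragraph{Proof.} Let $S_g$ be the support of $v_g$. For any $z$, the Cauchy--Schwarz inequality gives $\sum_g(v_g^Tz)^2\le\sum_g\norm{z_{S_g}}^2\le u\norm z^2$. Let $V$ be a subspace of dimension at most $\rho-1$. Summing over an orthonormal basis of $V$, we get
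\[
\sum_{g=1}^r\operatorname{dist}(v_g,V)^2\ge r-(\rho-1)u\ge1 .
\]
So some $v_g$ is at distance at least $r^{-1/2}$ from $V$. In particular, the vectors have rank at least $\rho$.

Choose $\rho$ of them that span a parallelepiped of maximal volume. Each chosen vector is at distance at least $r^{-1/2}$ from the span of the other chosen vectors, since otherwise an exchange would increase the volume. Hence $\norm{\sum_{g\le\rho}\alpha_gv_g}^2\ge\max_g\alpha_g^2/r\ge\norm\alpha^2/(\rho r)$. \done

\medskip
We also use the following consequence of a theorem of \citet{warren}, as given by \citet[Corollary~2.1]{gj}.

\begin{lemma}\label{lem:warren}
Consider $s$ real polynomials of degree at most $D_0\ge1$ in $q$ variables, where $s\ge q\ge1$. As the variables range over $\R^q$, the vector of their signs takes at most $(8eD_0s/q)^q$ values in $\{-1,0,1\}^s$.
\end{lemma}

\section*{Appendix B: Bounding Several Models at Once}

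We define a constant $\phi(X)$ that measures how close the design comes to letting $\rho$ independent models diverge together. Lemma~\ref{lem:det} bounds the slopes in terms of $\phi(X)$, and Lemma~\ref{lem:prob} shows that $\phi(X)$ is rarely small.

\paragraph{Notation.} Fix $r$ and $0\le N_X\le N\le\rho(h-d)$. Put
\[
k=\rho d,\qquad D=\rho h-N,\qquad \Delta=D-(k-1)=\rho(h-d)+1-N\ge1 .
\]
A \emph{configuration} consists of
\begin{itemize}
\item $t$-sparse models $\theta^1,\dots,\theta^\rho$ with linearly independent slopes,
\item sets of rows $I_1,\dots,I_\rho$, each of size $h$, and
\item a set $\Omega$ of at most $N$ cell positions, at most $N_X$ of them in $X$.
\end{itemize}
A configuration does not depend on the values of the data.

For row $i$, let $A_i=\{g:i\in I_g\}$. Let $B_i$ be the matrix with columns $\beta^g$, $g\in A_i$, and let $\mu_i=(\mu^g)_{g\in A_i}$. Let $F_i$ be a matrix with $|A_i|$ columns and one row for each cell of $\Omega$ in row $i$. The row for the response is $(1,\dots,1)$, and the row for predictor $j$ is the $j$th row of $B_i$. Let the columns of $U_i$ be an orthonormal basis of $\ker F_i$, and define
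\[
\Gamma_i=U_i(U_i^TB_i^TB_iU_i)^{-1}U_i^T,\qquad P_i=B_i\Gamma_iB_i^T,\qquad \xi_i=B_i\Gamma_i\mu_i .
\]
These are taken to be zero if $A_i=\emptyset$ or $\ker F_i=\{0\}$. The matrix $P_i$ is the orthogonal projection onto the range of $B_iU_i$. This range contains $\xi_i$, and its vectors have at most $\rho t$ nonzero entries. Since $B_i$ has full column rank,
\begin{equation}\label{eq:rank}
\sum_{i=1}^n\operatorname{rank}P_i=\sum_{i=1}^n\dim\ker F_i\ge\sum_{i=1}^n|A_i|-|\Omega|\ge D .
\end{equation}
Define $\phi(X)\ge0$ by
\[
\phi(X)^2=\inf\ \frac1n\sum_{i=1}^n\norm{P_ix_i+\xi_i}^2,
\]
where the infimum is over all configurations and is $+\infty$ if there are none. As an infimum of continuous functions of $X$, it is measurable.

\begin{lemma}\label{lem:det}
Let $\tilde Z$ differ from $Z$ in at most $N$ cells, at most $N_X$ of them in $X$. Suppose that a feasible family of $r$ models satisfies $Q_h(\theta^g;\tilde Z)\le K^2\norm y^2$ and $\norm{\beta^g}\ge M>0$ for all $g$. Then
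\[
M\phi(X)\le(K+1)\,r^{3/2}\,\norm y/\sqrt n .
\]
\end{lemma}

\paragraph{Proof.} Apply Lemma~\ref{lem:div} to the vectors $\beta^g/\norm{\beta^g}$ and keep the $\rho$ selected models. Together with best subsets $I_g$ and the set $\Omega$ of altered cells, they form a configuration. In it, the smallest eigenvalue of each $B_i^TB_i$ is at least $M^2/(\rho r)$.

Fix a row $i$ with $A_i\ne\emptyset$. Let $\delta_i=\tilde y_i\mathbf 1-\mu_i-B_i^T\tilde x_i$ be the vector of residuals of the models in $A_i$. Then
\[
B_i^Tx_i+\mu_i=(y_i\mathbf 1-\delta_i)+(\tilde y_i-y_i)\mathbf 1-B_i^T(\tilde x_i-x_i).
\]
The last two terms lie in the row space of $F_i$, so $\Gamma_i$ annihilates them, however large they are. Therefore $P_ix_i+\xi_i=B_i\Gamma_i(y_i\mathbf 1-\delta_i)$. Using $\Gamma_iB_i^TB_i\Gamma_i=\Gamma_i$, we obtain
\[
\norm{P_ix_i+\xi_i}^2=(y_i\mathbf 1-\delta_i)^T\Gamma_i(y_i\mathbf 1-\delta_i)\le\frac{\rho r}{M^2}\sum_{g\in A_i}(y_i-\delta_{ig})^2 .
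\]
For each $g$, the triangle inequality gives $\sum_{i\in I_g}(y_i-\delta_{ig})^2\le(K+1)^2\norm y^2$. Summing over $i$ yields $n\phi(X)^2\le\rho^2r(K+1)^2\norm y^2/M^2$, and $\rho\le r$. \done

\begin{lemma}\label{lem:prob}
Let $X$ be distributed as in Theorem~\ref{thm:bound}. For every integer $b\ge1$ and every $0<\eta\le1$,
\[
\Pr\Bigl\{\phi(X)<\eta,\ \max_{i,j}|x_{ij}|\le b\Bigr\}\le(36/a)^{\rho n}\,k^{N_X}\,(1408\,n^2pk^6b^2)^k\,\eta^{\Delta}.
\]
\end{lemma}

\paragraph{Proof.} We combine a net with a small-ball estimate, as is usual for smallest singular values \citep[e.g.,][]{rv}. The projections $P_i$ are not uniformly continuous in the models, so the net is built from sign patterns of polynomials.

\medskip\noindent\textbf{Step 1: Types.} Two changes to a configuration leave all $P_i$ and $\xi_i$ unchanged. First, we may delete cells from $\Omega$, without changing any $\ker F_i$, until each $F_i$ has linearly independent rows. Second, we may multiply all models by a common nonzero number, and so make one coordinate of $\beta^1$ equal to $1$. We consider only configurations reduced in these two ways.

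The \emph{type} of such a configuration records $I_1,\dots,I_\rho$, $\Omega$, and for each model an ordered list of $t$ distinct predictors containing its support. The list for $\beta^1$ starts with the normalized coordinate. Let $J$ be the union of the lists, so that $|J|\le\rho t\le k$. Since no $F_i$ has a zero row, all predictor cells of $\Omega$ lie in the columns $J$. The number of choices for these cells is at most
\[
\sum_{l\le N_X}\binom{nk}{l}\le k^{N_X}(1+1/k)^{nk}\le k^{N_X}e^n .
\]
There are at most $p^k$ choices for the lists, $2^{\rho n}$ for the sets $I_g$, and $2^n$ for the response cells. So the number of types is at most
\begin{equation}\label{eq:types}
p^k\,2^{(\rho+1)n}\,e^n\,k^{N_X}.
\end{equation}
A configuration of a given type is described by $k-1$ real parameters.

\medskip\noindent\textbf{Step 2: A net for each type.} Fix a type and a row with $A_i\ne\emptyset$. At every configuration of this type the matrix
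\[
\begin{pmatrix}B_i^TB_i&F_i^T\\F_i&0\end{pmatrix}
\]
is invertible, because $B_i^TB_i$ is positive definite and $F_i$ has full row rank. The upper left block of its inverse is $\Gamma_i$. Indeed, the equations $B_i^TB_i\alpha+F_i^T\gamma=z$ and $F_i\alpha=0$ imply $\alpha=\Gamma_iz$.

This matrix has order at most $2\rho$, and its entries are polynomials of degree at most $2$ in the parameters. Let $\Psi_i$ be its determinant. By Cramer's rule, each entry of $P_i$ and $\xi_i$ has the form $\Phi/\Psi_i$, where $\Phi$ and $\Psi_i$ have degree at most $4\rho\le4k$. Only entries indexed by $J$ can be nonzero, and $\xi_i=0$ without an intercept. This leaves at most $k^2$ entries for each row.

Let $L=\lceil k^2b/\eta\rceil$ and $\Lambda=2nkb$. Consider all the polynomials $\Psi_i$ and $\Phi-(l/L)\Psi_i$, for integers $|l|\le\Lambda L$. Their number is at most
\[
n\{k^2(2\Lambda L+1)+1\}\le4nk^2\Lambda L\le16n^2k^5b^2/\eta .
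\]
By Lemma~\ref{lem:warren}, with polynomials repeated if necessary, they have at most
\begin{equation}\label{eq:net}
(1408\,n^2k^6b^2/\eta)^{k-1}
\end{equation}
sign patterns. This is trivially true if $k=1$. For each pattern realized by a configuration of the type, fix one such configuration as its representative. This choice does not depend on $X$.

Now suppose that $\phi(X)<\eta$ and $\max|x_{ij}|\le b$. Some configuration has $\sum_i\norm{P_ix_i+\xi_i}^2<n\eta^2$. The entries of its matrices $P_i$ lie in $[-1,1]$, and
\[
\norm{\xi_i}\le\norm{P_ix_i}+\sqrt n\le\sqrt k\,b+\sqrt n\le\Lambda .
\]
Let $P_i'$ and $\xi_i'$ belong to its representative. The sign pattern determines how each entry compares with each grid point $l/L$ in $[-\Lambda,\Lambda]$, so corresponding entries differ by at most $1/L$. The vector $(P_i-P_i')x_i+\xi_i-\xi_i'$ thus has at most $k$ nonzero coordinates, each at most $kb/L$ in absolute value, and its norm is at most $\eta$. The representative therefore satisfies
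\begin{equation}\label{eq:small}
\sum_{i=1}^n\norm{P_i'x_i+\xi_i'}^2\le4n\eta^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The small-ball estimate.} Fix a representative. The vectors $P_i'x_i+\xi_i'$ are independent and Gaussian. On the range of $P_i'$, the covariance of the $i$th vector has all eigenvalues at least $a^2$. By \eqref{eq:rank}, the left side of \eqref{eq:small} is a sum of squares of at least $D$ independent normal variables, each with variance at least $a^2$. Whatever its mean, such a variable $V$ satisfies $\mathbb E\exp\{-V^2/(8\eta^2)\}\le\{1+a^2/(4\eta^2)\}^{-1/2}$. By Markov's inequality, \eqref{eq:small} has probability at most $e^{n/2}(2\eta/a)^D$.

Multiply this probability by \eqref{eq:types} and \eqref{eq:net}. The exponent of $\eta$ is $D-(k-1)=\Delta$. Since $D\le\rho n$ and $8e^{3/2}<36$, we have $2^{(\rho+1)n}e^{3n/2}(2/a)^D\le(36/a)^{\rho n}$, and the lemma follows. \done

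\paragraph{Proof of Theorem~\ref{thm:bound}.} Take $b=2np$. Then
\[
\Pr\Bigl\{\max_{i,j}|x_{ij}|>b\Bigr\}\le2np\,e^{-2n^2p^2}\le e^{-n},
\qquad 1408\,n^2pk^6b^2\le(5npk)^6 .
\]
Let $1/\eta$ be the exponential factor in the theorem. The bound in Lemma~\ref{lem:prob} is then at most $0.36^{\rho n}\le e^{-n}$. Hence $\phi(X)\ge\eta$ with probability at least $1-2e^{-n}$. On this event, apply Lemma~\ref{lem:zero} and then Lemma~\ref{lem:det} with $K=1$. \done

\section*{Appendix C: Finite-Sample Breakdown Point}

\paragraph{The exceptional designs.} Apply Lemma~\ref{lem:prob} with $\Sigma$ the identity and $N=N_X=\rho(h-d)$, so that $\Delta=1$. Letting $\eta\to0$ and then $b\to\infty$ shows that $\phi(X)>0$ almost surely. The standard Gaussian law has the same null sets as Lebesgue measure. So almost every $X$ satisfies (GP) and has $\phi(X)>0$ for each of the finitely many values of $r$ and $h$. We fix such an $X$ and write $\nu=h-d\ge1$.

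\paragraph{Proof of Theorem~\ref{thm:main}-(I): Lower bound.} Let $m<m^*(r,c,h)$ and $\tilde Z\in\mathcal Z_{m,c}$. Consider any feasible family of $G$ models with
\begin{equation}\label{eq:K}
Q_h(\theta^g;\tilde Z)\le K^2\norm y^2,\qquad1\le g\le G .
\end{equation}
We show that its $r$th largest norm is bounded by a constant that depends neither on $\tilde Z$ nor on the family. This is enough, because $m\le n-h$ and so RMSS satisfies \eqref{eq:K} with $K=1$ by Lemma~\ref{lem:zero}.

If $\omega=1$, then $m\le\nu=h-\kappa-1$, and Lemma~\ref{lem:one} bounds all the models.

If $\omega>1$, at most $(c+1)m\le(c+1)\omega\nu=\rho\nu$ cells are altered. By Lemma~\ref{lem:det}, all but at most $r-1$ models satisfy
\[
\norm{\beta^g}\le\frac{(K+1)r^{3/2}\norm y}{\sqrt n\,\phi(X)} .
\]
With an intercept we also have $m\le h-1$. A best subset of model $g$ then contains an unaltered row $i$, so $|\mu^g|\le|y_i|+K\norm y+\norm{x_i}\norm{\beta^g}$. The same models therefore have bounded intercepts. \done

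\paragraph{Proof of Theorem~\ref{thm:main}-(II): Upper bound.} We give one construction for each term of \eqref{eq:mstar}. Each depends on a number $\lambda\to\infty$.

We first record a fact about least squares. Let $I$ be a set of $h$ rows, unaltered except that one response $y_{i_0}$ is replaced by $\lambda$. The least squares fit on $I$ and on a set $S$ of $t$ predictors, with the intercept if there is one, has residual sum of squares
\begin{equation}\label{eq:lev}
(1-\ell_S)\lambda^2+O(\lambda),
\end{equation}
where $\ell_S$ is the leverage of row $i_0$. By (GP), that row of the restricted design is nonzero, so $\ell_S>0$.

\medskip\noindent\textbf{Construction 1: $n-h+1$ outliers.} Replace $n-h+1$ responses by $\lambda$, and fix $M$. Every set of $h$ rows contains an altered row, so every model of norm at most $M$ has loss at least $\lambda^2-O(\lambda)$.

Suppose that a minimizer contains such a model. The other models use at most $(G-1)t$ predictors, so they leave a set $S$ of $t$ predictors unused. Replace the model by the least squares fit on $S$, using the $h-1$ unaltered rows and one altered row. The family remains feasible. By \eqref{eq:lev}, and because there are finitely many sets $S$, the objective strictly decreases when $\lambda$ is large. Hence, for large $\lambda$, all $G$ models of every minimizer have norm greater than $M$.

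\medskip\noindent\textbf{Construction 2: $h$ outliers, with an intercept.} Replace $h$ responses by $\lambda$. The family of $G$ constant models with intercept $\lambda$ has objective zero. So every model of a minimizer interpolates $h$ rows. By (NF), one of these is an altered row $i$, and then $w_i^T\hat\theta^g=\lambda$. All $G$ models diverge.

\medskip\noindent\textbf{Construction 3: $m=1+\lfloor\omega\nu\rfloor$ outliers.} By Construction 1 we may assume that $m\le n-h$. Since $1\le\omega\le\rho$ and $(c+1)\omega\ge\rho$,
\begin{equation}\label{eq:slots}
\nu+1\le m\le\rho\nu+1\le(c+1)m .
\end{equation}
Choose a set $C$ of $m$ rows and label them $0,\dots,m-1$. Choose also a set $R$ of $d-1$ rows outside $C$.

\emph{Reserving predictors.} Let $V(l)$ be the smallest total loss $\sum_gQ_h$ of a feasible family of $l$ models on the clean sample with the rows $C$ deleted, and let $V(0)=0$. These minima are attained, and $V(1)>0$ by (NF). Subfamilies of feasible families are feasible, so
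\begin{equation}\label{eq:V}
V(l+1)\ge V(l)+V(1)>V(l).
\end{equation}
Fix a family $\mathcal F$ that attains $V(G-r)$. It leaves at least $p-(G-r)t\ge\rho t$ predictors unused. Among these, choose disjoint sets $S_1,\dots,S_\rho$ of size $t$.

\emph{Altering the rows.} We build models $\vartheta^1,\dots,\vartheta^\rho$, supported in $S_1,\dots,S_\rho$, each of which interpolates $h$ rows of the contaminated sample. Consider slots $s=0,1,\dots,\rho\nu$, and place slot $s$ in row $s\bmod m$. By \eqref{eq:slots}, each row of $C$ has between $1$ and $c+1$ slots, and any $\nu+1$ consecutive slots lie in distinct rows. The first slot of a row will alter its response, and each later slot will alter one predictor cell.

At slot $0$, set $\tilde y_0=\lambda$. Then do the following for $g=1,\dots,\rho$.
\begin{enumerate}
\item Let $i_g$ be the row of slot $(g-1)\nu$. Its new response has already been set. Using (GP), let $\vartheta^g$ be the model supported in $S_g$ with
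\[
w_i^T\vartheta^g=y_i\quad(i\in R),\qquad w_{i_g}^T\vartheta^g=\tilde y_{i_g}.
\]
\item For $s=(g-1)\nu+1,\dots,g\nu$ in turn, let $i$ be the row of slot $s$. If $s<m$, set $\tilde y_i=w_i^T\vartheta^g$. If $s\ge m$, then $\tilde y_i$ has already been set, and we put
\begin{equation}\label{eq:cell}
\tilde x_{ij_g}=x_{ij_g}+\frac{\tilde y_i-w_i^T\vartheta^g}{\vartheta^g_{j_g}},
\end{equation}
where the predictor $j_g\in S_g$ is chosen below.
\end{enumerate}
In both steps $w_i$ is the original regressor.

We claim that each new response has the form $\tilde y_i=\sigma_i\lambda+O(1)$ with a constant $\sigma_i\ne0$. This is true for row $0$. If it is true for row $i_g$, then $\vartheta^g=\lambda v^g+O(1)$, where $v^g$ is supported in $S_g$, $w_i^Tv^g=0$ for $i\in R$, and $w_{i_g}^Tv^g=\sigma_{i_g}\ne0$. Since $|R|=d-1=\kappa$, we have $w_i^Tv^g\ne0$ for all $i\notin R$. The claim follows by induction.

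The slope of $v^g$ is nonzero. Without an intercept this is clear. With an intercept, $R$ is nonempty, and a nonzero constant cannot vanish on it. Choose $j_g\in S_g$ with $v^g_{j_g}\ne0$. Then \eqref{eq:cell} is well defined for large $\lambda$ and stays bounded as $\lambda\to\infty$.

The resulting sample lies in $\mathcal Z_{m,c}$. Because the sets $S_g$ are disjoint, a predictor cell altered for one model does not change the fitted values of another. So $\vartheta^g$ interpolates the rows of $R$ and the $\nu+1$ distinct rows of the slots $(g-1)\nu,\dots,g\nu$. These are $d+\nu=h$ rows, and hence $Q_h(\vartheta^g;\tilde Z)=0$.

\emph{Forcing the minimizer.} Since $r\le\rho u$, we can form $r$ models by taking at most $u$ copies of each $\vartheta^g$. Together with $\mathcal F$, they make a feasible family of $G$ models with objective at most $V(G-r)$.

Fix $M$. The altered responses diverge while the altered predictors stay bounded. So for large $\lambda$, every model with norm at most $M$ and loss at most $V(G-r)$ has its best subsets outside $C$. If a minimizer had $G-r+1$ models of norm at most $M$, its objective would be at least $V(G-r+1)$, contradicting \eqref{eq:V}. Thus $\norm{\hat\theta^{(r)}}>M$ for large $\lambda$.

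\medskip
The three constructions give $\varepsilon_c^*(\hat\theta^{(r)};Z)\le m^*(r,c,h)/n$, and part (I) gives equality. \done

\paragraph{Proof of Theorem~\ref{thm:main}-(III): The average.} The lower bound is part (I) with $r=1$, since $\norm{\bar\theta}\le\norm{\hat\theta^{(1)}}$. For the upper bound we may take $c=0$. We have to exclude cancellation between diverging models.

Suppose first that $\nu+1\le n-h$. Use Construction 3 with $r=1$, which alters $\nu+1$ responses and has $\tilde y_0=\lambda$. By Lemma~\ref{lem:zero}, every model has loss at most $\norm y^2$. If a best subset of a model omits row $0$, it contains at least $h-\nu=\kappa+1$ unaltered rows, and the model is bounded by Lemma~\ref{lem:one}. Every other model has $w_0^T\hat\theta^g\ge\lambda-\norm y$. Since $\norm{\hat\theta^{(1)}}\to\infty$, at least one model is of the second kind for large $\lambda$. Hence $w_0^T\bar\theta\to\infty$.

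Suppose now that $n-h\le\nu$. Fix a set $I$ of $h$ rows, replace the response of one row $i_0\in I$ by $\lambda$, and call this sample $Z_\lambda$. Then replace the $n-h$ responses outside $I$ by $\lambda'$. Apply Lemmas~\ref{lem:zero} and~\ref{lem:one} with $Z_\lambda$ as the clean sample. They bound all the models and their losses uniformly in $\lambda'$. For each $\lambda$, we can therefore choose $\lambda'$ so large that $I$ is the best subset of every model.

Compare the minimizer with the family made of one least squares fit as in \eqref{eq:lev} and $G-1$ zero models. By convexity of the square,
\[
(\lambda-w_{i_0}^T\bar\theta)^2\le\frac1G\sum_{g=1}^GQ_h(\hat\theta^g;\tilde Z)\le\Bigl(1-\frac{\ell_S}{G}\Bigr)\lambda^2+O(\lambda).
\]
So $w_{i_0}^T\bar\theta\to\infty$, with $n-h+1$ altered responses. \done

\section*{Appendix D: Casewise Contamination}

\paragraph{Proof of Theorem~\ref{thm:case}-(I) and (II).} We prove one lower bound and two upper bounds.

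\medskip\noindent\textbf{Lower bound.} If at most $\min\{n-h,\,h-\kappa-1\}$ rows are replaced, Lemmas~\ref{lem:zero} and~\ref{lem:one} bound all the models, and hence $T$. This minimum is $n-h$ in part (I) and $\min\{n-h,h-d\}$ in part (II).

\medskip\noindent\textbf{Upper bound $n-h+1$, when $G\le pu$.} We use the contaminating point of \citet{ccf}, which adapts that of \citet{alfons}. Replace $n-h+1$ rows by the row with predictors $\tau\mathbf 1$ and response $\tau\lambda$, where
\[
\tau=1+\Bigl\{G\sum_{i=1}^n\bigl(|y_i|+\lambda\norm{x_i}\bigr)^2\Bigr\}^{1/2}.
\]
Give each model one predictor with coefficient $\lambda$ and intercept zero, using each predictor at most $u$ times. This family fits the new rows exactly and has objective less than $\tau^2$. Every set of $h$ rows contains a new row, so every model of a minimizer satisfies
\[
\hat\mu^g/\tau+\mathbf 1^T\hat\beta^g\ge\lambda-1 .
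\]
The average satisfies the same inequality. Thus $\norm T\ge(\lambda-1)/\sqrt{p+1}$, which is unbounded in $\lambda$.

\medskip\noindent\textbf{Upper bound $h-d+1$, in part (II).} Replace each of the rows $d,\dots,h$ by $(x_d,\lambda)$. Let $S_g=\{(g-1)t+1,\dots,gt\}$, reduced modulo $p$. Each $S_g$ has $t$ elements, and each predictor lies in at most $\lceil Gt/p\rceil\le u$ of these sets. By (GP), each $S_g$ supports a model that interpolates the first $h$ rows. The optimal objective is therefore zero. By (NF), every model of a minimizer interpolates a new row. Hence $w_d^T\hat\theta^g=\lambda$ for all $g$, and $w_d^TT=\lambda$. \done

\paragraph{Proof of Theorem~\ref{thm:case}-(III).} Let $m=\lfloor(n-t)/2\rfloor+1$ and $\lambda=M\norm{x_t}+1$. For each set $S$ of $t$ predictors, let $\vartheta_S$ be the model supported in $S$ that interpolates rows $1,\dots,t-1$ and satisfies $x_t^T\vartheta_S=\lambda$. Then $\norm{\vartheta_S}>M$. Let $\tau$ exceed all the absolute residuals of all the $\vartheta_S$ on the clean sample. Replace rows $t,\dots,t+m-1$ by $(\tau x_t,\tau\lambda)$.

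On the new sample, each $\vartheta_S$ has at most $n-t+1-m\le m$ nonzero residuals, all less than $\tau$ in absolute value. Any model of norm at most $M$ has $m$ residuals of at least $\tau$. By symmetry and monotonicity, its loss is at least that of every $\vartheta_S$.

Start from a minimizer and replace its models of norm at most $M$, one at a time, by models $\vartheta_S$. Each time choose $S$ disjoint from the supports of the other $G-1$ models, which is possible because $p\ge Gt$. The family stays feasible and the objective does not increase. \done

\section*{Appendix E: Median Aggregation and Screening}

\paragraph{Proof of Corollary~\ref{cor:median}.} (I) An integer $m\ge0$ satisfies $m<m^*(r,c,h)$ if and only if $m\le n-h$ and $m\le\omega(h-t)$. These inequalities imply $m\le\omega(n-m-t)$, that is, $m\le\omega(n-t)/(\omega+1)$. Conversely, if the last inequality holds, then $h=n-m$ exceeds $t$ and satisfies both.

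(II) Let $r=\lceil G/2\rceil$ and $\norm x\le1$. At least $G-r+1>G/2$ of the predictions at $x$ are at most $\sqrt2\,\norm{\hat\theta^{(r)}}$ in absolute value. The same then holds for their median, and Theorem~\ref{thm:main}-(I) applies.

(III) Here $h-d=\lfloor n/2\rfloor-t$ and $n-h=\lceil n/2\rceil-1\le h-1$. So $m^*=\lceil n/2\rceil$, and part (II) gives the lower bound. The upper bound is the classical translation argument \citep{dh,rl}. Form one sample by adding $\lambda$ to $\lceil n/2\rceil$ responses, and another by subtracting $\lambda$ from the remaining ones. The predictions of an equivariant rule on these two samples differ by $\lambda$, so they cannot both stay bounded. \done

\paragraph{Proof of Corollary~\ref{cor:screen}.} Let $h\in\mathcal H$ and $m<m^*(r,c,h)$. At most $n-h$ responses are altered, so $Q_h(0;\tilde Z)\le\norm y^2$. The screened family is therefore feasible and satisfies \eqref{eq:K}. The proof of Theorem~\ref{thm:main}-(I) bounds the $r$th largest norm of every such family. \done

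\end{document}
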